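\documentclass{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{booktabs}
\usepackage{hyperref}

\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\artanh}{artanh}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\dd}{\,\mathrm{d}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{A Sharp Kernel Width Threshold for the Astuteness of LIME}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
LIME explains a neural network by fitting a linear model with Gaussian weights around each input. Simpson et al.\ bounded the astuteness of the resulting local predictions, with a constant of order $\sqrt N$ on a dataset of $N$ points. We ask how far this dependence can be improved and find a sharp threshold. Suppose the data lie in a ball of radius $R$ and each fit uses the whole dataset. If the kernel width $\sigma$ exceeds $2R/\sqrt\pi$, then $\sqrt N$ can be replaced by a constant independent of both $N$ and the dimension, at an arbitrarily small cost in probability. For every smaller width we construct $1$-Lipschitz networks on which almost all pairs of points require a positive power of $N$. The optimal exponent is below $1/2$ at each fixed width and tends to $1/2$ as $\sigma/R\to0$. We also show that $\sqrt N$ is optimal up to a constant factor when neighbourhoods are truncated, and that the Cauchy kernel gives a bound free of $N$ and the dimension at every width.
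\end{abstract}

\section{Introduction}

A post hoc explanation is of little use if a similar input receives a very different one. Astuteness \cite{khan} measures this kind of robustness as the probability that an explainability model satisfies a Lipschitz inequality on a random pair of close points. One would like a smooth network to have astute explanations, with constants that remain useful on large, high-dimensional datasets.

Simpson et al.\ \cite[Theorem 4.4]{simpson} give a guarantee of this type for LIME \cite{ribeiro}, with no assumption on the geometry of the data. If a classifier is $L$-Lipschitz with probability $1-\alpha$ on pairs at distance at most $r$, then the local predictions of LIME are $\lambda$-Lipschitz with the same probability, where
\begin{equation}\label{eq:source}
\lambda=L+\frac{C}{\delta},\qquad C=2\sqrt{2N+L^2r^2}.
\end{equation}
Here $N$ is the size of the dataset and $\delta$ is the least distance between two of its points. The guarantee deteriorates as data are added. The factor $\sqrt N$ enters when one residual is bounded by the sum of all $N$ squared residuals, so it might appear to be an artefact that vanishes once a few exceptional pairs are discarded.

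In this work, we show that whether it is an artefact depends on the width $\sigma$ of the kernel $\exp(-\|x-a\|^2/\sigma^2)$. For data in a ball of radius $R$, the behaviour changes at
\begin{equation*}
\sigma=\frac{2R}{\sqrt\pi}\approx1.128\,R.
\end{equation*}
On both sides of this value, all weights lie within a fixed factor of one another. The change is caused by a complex singularity. Two points $\pm v$ with labels $\pm1$ are averaged by the kernel into $\tanh(2\langle x,v\rangle/\sigma^2)$. As a function of $\langle x,v\rangle/R^2$, this has poles inside the unit disc exactly when $\sigma<2R/\sqrt\pi$. We prove that a dataset can exploit these poles, and that no dataset does harm before they arrive.

We make three contributions, summarised in Table \ref{tab:summary}.
\begin{enumerate}
\item We prove that for $\sigma>2R/\sqrt\pi$ the constant $C$ can be taken independent of $N$ and of the dimension. At any other fixed width, the exponent $1/2$ can be strictly lowered. With the Cauchy kernel, $C$ is independent of $N$ and of the dimension at every width.
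\item We prove that the threshold is exact. For every $\sigma<2R/\sqrt\pi$ there are smooth $1$-Lipschitz networks for which LIME has astuteness close to $0$ at $\lambda=N^\theta$, with an explicit $\theta>0$. The exponent can be taken to tend to $1/2$ as $\sigma/R\to0$.
\item We prove that if each fit uses only the points within a given distance, then \eqref{eq:source} is optimal up to a constant factor. This holds at every width and for almost all pairs.
\end{enumerate}

\begin{table}[t]
\centering
\caption{The least order of $C$ in \eqref{eq:source} that is valid for all datasets, when a small fixed fraction of pairs may be discarded. The ratio $\sigma/R$ is fixed and $r$ is at least the median distance. The exponents are given in \eqref{eq:plus} and \eqref{eq:minus}.}
\label{tab:summary}
\begin{tabular}{llll}
\toprule
Kernel & Width & Order of $C$ & Theorem\\
\midrule
Gaussian & $\sigma>2R/\sqrt\pi$ & $O(1)$ & \ref{thm:wide}\\
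Gaussian & $\sigma=2R/\sqrt\pi$ & at most $N^{o(1)}$ & \ref{thm:any}\\
Gaussian & $\sigma<2R/\sqrt\pi$ & exponent in $[\theta_-,\theta_+]\subset(0,1/2)$ & \ref{thm:any}, \ref{thm:narrow}\\
Truncated Gaussian & any & $\Theta(\sqrt N)$ & \ref{thm:cut}\\
Cauchy & any & $O(1)$ & \ref{thm:cauchy}\\
\bottomrule
\end{tabular}
\end{table}

Section 2 reviews earlier work, and Section 3 gives the definitions. Section 4 proves the improved guarantees. Section 5 constructs the examples that limit any further improvement. Section 6 lists what remains open.

\subsection{Notation and Assumptions}
The dataset $D$ consists of $N\ge2$ distinct points in a closed ball of radius $R$ in $\R^n$, and $\delta$ is the least distance between them. Norms are Euclidean unless marked otherwise, and the norm of a matrix is its spectral norm. Random points $x,y$ are independent and uniform on $D$. We write
\begin{equation*}
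p_r=\mathbb P(\|x-y\|\le r),\qquad \kappa=\frac{2R^2}{\sigma^2}.
\end{equation*}
The threshold above is $\kappa=\pi/2$. When $r$ is the median distance, as in the experiments of \cite{simpson}, we have $p_r\ge1/2$. A network is a function $f\colon\R^n\to\R^m$ with $\|f\|\le1$ on $D$, which covers any classifier that outputs probabilities. For complex vectors, $z\cdot v=\sum_i z_iv_i$ is the bilinear product.

\section{Related Work}

\textbf{Robustness of LIME:}
Alvarez-Melis and Jaakkola \cite{alvarez} observed that LIME can change sharply between neighbouring inputs. Khan et al.\ \cite{khan} introduced explainer astuteness and related it to the probabilistic Lipschitzness of Mangal et al.\ \cite{mangal}. The closest work to ours is the bound \eqref{eq:source} of Simpson et al.\ \cite{simpson}. We know of no later improvement or lower bound in its setting.

Other analyses prescribe how the neighbours are generated. Agarwal et al.\ \cite{agarwal} prove a dimension-free Lipschitz bound for the slopes of C-LIME, which samples a Gaussian centred at the input, in the limit of infinitely many samples. Garreau and von Luxburg \cite{garreau} compute the limiting coefficients of tabular LIME under Gaussian sampling. Lin et al.\ \cite{lin} treat methods that remove features. These results do not cover a fit on an arbitrary dataset.

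\textbf{Local linear regression:}
On a dataset, the local prediction of LIME is the local linear regression estimate, also called moving least squares. Its standard theory fixes the dimension and assumes a regular random design \cite{fan,ruppert} or quasi-uniform points \cite{wendland}. Recent work removes quasi-uniformity for random samples \cite{tapiro}. Irregular designs are known to cause trouble: Stone \cite{stone} trims the weights to obtain universal consistency, and Seifert and Gasser \cite{seifert} show that the finite-sample variance can be unbounded. Our results determine for which Gaussian widths, apart from the critical one, the smoother matrix is bounded uniformly over all designs and dimensions. We have not seen this question treated elsewhere.

\textbf{Tools from other fields:}
Substituting creation operators for variables and evaluating on their joint eigenvectors is a standard device in the theory of Fock space and the Drury--Arveson space \cite{popescu,arveson}. Continuing a weighted projection to complex weights with positive real part is familiar from the theory of composite materials \cite{golden}. The orthogonal matrix in Section \ref{sec:narrow} is modelled on the Bernstein--Vazirani algorithm \cite{bv}, which recovers a sign vector from a linear phase.

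\section{Astuteness and the Local Predictions of LIME}

\begin{definition}\cite{mangal,khan}
The astuteness of a function $\psi$ on $D$ is
\begin{equation*}
A_{r,\lambda}(\psi)=\mathbb P\big(\|\psi(x)-\psi(y)\|\le\lambda\|x-y\|\ \big|\ \|x-y\|\le r\big).
\end{equation*}
A network $f$ is probabilistic $L$-Lipschitz with probability $1-\alpha$ if $A_{r,L}(f)\ge1-\alpha$.
\end{definition}

\begin{definition}\cite{ribeiro,simpson}\label{def:lime}
Let $k$ be a positive kernel, and for $x\in D$ let $S_x\subseteq D$ contain $x$. Let $g_x$ be an affine function minimising
\begin{equation*}
\sum_{a\in S_x}k(x,a)\|f(a)-g(a)\|^2 .
\end{equation*}
The \emph{local prediction} of LIME is $\psi(x)=g_x(x)$. Unless stated otherwise, $S_x=D$ and $k(x,a)=\exp(-\|x-a\|^2/\sigma^2)$.
\end{definition}

All minimisers agree on $S_x$, so $\psi$ is well defined. It is the quantity estimated in the proof of \eqref{eq:source}. That proof omits the complexity penalty, as we do, and bounds the difference of the fitted values at $x$ and $y$ by using optimality on $S_x$ for the first and on $S_y$ for the second. The slopes of $g_x$ are a different quantity, and we make no claim about them.

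The map $f|_D\mapsto\psi$ is linear and acts on each output coordinate by the same $N\times N$ matrix. We call it the \emph{smoother matrix} $\bS$. Its norm controls astuteness.

\begin{lemma}\label{lem:astute}
Suppose $\|\bS\|\le K$ and $f$ is probabilistic $L$-Lipschitz with probability $1-\alpha$. Then for every $\beta>0$ we have $A_{r,\lambda}(\psi)\ge1-\alpha-\beta$, where
\begin{equation*}
\lambda=L+\frac C\delta,\qquad C=2(1+K)\sqrt{\frac{2}{\beta p_r}}.
\end{equation*}
\end{lemma}

\begin{proof}
Let $e(x)=\|\psi(x)-f(x)\|$. Then $\mathbb E\,e(x)^2\le(1+K)^2$, so $\mathbb P(e(x)>C/2)\le\beta p_r/2$. Conditional on $\|x-y\|\le r$, the probability that $e(x)$ or $e(y)$ exceeds $C/2$ is therefore at most $\beta$. With conditional probability at least $1-\alpha-\beta$, the triangle inequality gives $\|\psi(x)-\psi(y)\|\le L\|x-y\|+C$. For $x\ne y$ this is at most $\lambda\|x-y\|$, and the case $x=y$ is trivial.
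\end{proof}

We show in Section \ref{sec:cut} that the loss of $\beta$ cannot be avoided.

\section{Improved Astuteness Guarantees}

In this section, we bound $\|\bS\|$. The difficulty is that each row of $\bS$ comes from a different regression. We replace these $N$ regressions by a single regression with operator weights, from which each of them can be read off.

\subsection{One regression for all points}
Fix numbers $\mu_a>0$, and let $\ell^2(\mu)$ be $\C^D$ with $\|f\|_\mu^2=\sum_a\mu_a|f(a)|^2$. We also write $\|\cdot\|_\mu$ for the operator norm on this space. Let $V$ be the subspace of complex affine functions restricted to $D$, and let $P$ be the orthogonal projection onto $V$.

We use two classical facts. The first is the Lax--Milgram lemma, in the following form. Suppose an operator $W$ on a Hilbert space satisfies $\|W\|\le m_1$ and $\re\langle Wg,g\rangle\ge m_0\|g\|^2$ for all $g$, where $m_0>0$. If $P$ is an orthogonal projection, then
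\begin{equation}\label{eq:lm}
PW(g-f)=0\ \text{ has a unique solution $g$ in the range of $P$, and }\ \|g\|\le\frac{m_1}{m_0}\|f\|.
\end{equation}
The second is von Neumann's inequality \cite{vn}. If $T$ is a Hilbert space operator with $\|T\|\le1$ and $h$ is holomorphic near the closed unit disc, then $\|h(T)\|\le\max_{|t|\le1}|h(t)|$.

\begin{lemma}\label{lem:fock}
Let $h$ be holomorphic near the closed unit disc, with $\re h\ge m_0>0$ and $|h|\le m_1$ on that disc. For $a,x\in D$ let $v_a,z_x\in\C^q$ satisfy $\|v_a\|\le1$ and $\|z_x\|\le\rho<1$. Let $W_x$ be multiplication by $a\mapsto h(z_x\cdot v_a)$. Given $f\in\ell^2(\mu)$, let $g_x\in V$ solve $PW_x(g_x-f)=0$. Then
\begin{equation*}
\Big(\sum_{x\in D}\mu_x|g_x(x)|^2\Big)^{1/2}\le\frac{m_1}{m_0\sqrt{1-\rho^2}}\,\|f\|_\mu .
\end{equation*}
\end{lemma}

\begin{proof}
Let $\mathcal F=\bigoplus_{j\ge0}(\C^q)^{\otimes j}$, and let $\omega$ be the unit vector $1$ in the summand $j=0$. The operator $T_a\xi=v_a\otimes\xi$ on $\mathcal F$ has norm at most $1$. By von Neumann's inequality, $\|h(T_a)\|\le m_1$ and
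\begin{equation*}
\big\|\exp\big(-s(h(T_a)-m_0)\big)\xi\big\|^2\le\|\xi\|^2\qquad(s\ge0).
\end{equation*}
Differentiating at $s=0$ gives $\re\langle h(T_a)\xi,\xi\rangle\ge m_0\|\xi\|^2$.

Regard $\ell^2(\mu)\otimes\mathcal F$ as the space of $\mathcal F$-valued functions on $D$, and define $(\mathcal W\Phi)(a)=h(T_a)\Phi(a)$. By \eqref{eq:lm} there is $\Phi\in V\otimes\mathcal F$ with
\begin{equation}\label{eq:lift}
(P\otimes I)\,\mathcal W\,(\Phi-f\otimes\omega)=0,\qquad
\sum_{a}\mu_a\|\Phi(a)\|^2\le\frac{m_1^2}{m_0^2}\|f\|_\mu^2 .
\end{equation}

For $x\in D$ define the linear functional $E_x\xi=\sum_jz_x^{\otimes j}\cdot\xi_j$ on $\mathcal F$. It has norm at most $(1-\rho^2)^{-1/2}$, and $E_x\omega=1$. Since $E_xT_a=(z_x\cdot v_a)E_x$, the power series of $h$ gives
\begin{equation*}
E_xh(T_a)=h(z_x\cdot v_a)E_x .
\end{equation*}
Apply $I\otimes E_x$ to the equation in \eqref{eq:lift}. The function $a\mapsto E_x\Phi(a)$ lies in $V$ and solves $PW_x(g-f)=0$. By uniqueness it equals $g_x$. Hence
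\begin{equation*}
|g_x(x)|^2\le\frac{\|\Phi(x)\|^2}{1-\rho^2}.
\end{equation*}
The function $\Phi$ is the same for every $x$. Multiplying by $\mu_x$, summing, and using \eqref{eq:lift} completes the proof.
\end{proof}

If $k(x,a)$ equals $\mu_ah(z_x\cdot v_a)$ up to a factor depending only on $x$, then $PW_x(g_x-f)=0$ is the normal equation of Definition \ref{def:lime}. In that case the lemma bounds $\|\bS\|_\mu$.

\subsection{The Gaussian kernel}
Translating the data, and rescaling the data and $\sigma$ together, leaves $\bS$ unchanged. We therefore take $D$ in the unit ball centred at $0$. Then
\begin{equation*}
k(x,a)=\mu_x\mu_ae^{\kappa\langle x,a\rangle},\qquad\mu_a=e^{-\kappa\|a\|^2/2}\in[e^{-\kappa/2},1].
\end{equation*}
For complex $\zeta$ with $|\im\zeta|<\pi/2$, let $W_x(\zeta)$ be multiplication by $e^{\zeta\langle x,a\rangle}$. Its entries have real part at least $e^{-|\re\zeta|}\cos(\im\zeta)$ and modulus at most $e^{|\re\zeta|}$. Let $g_{x,\zeta}\in V$ solve $PW_x(\zeta)(g-f)=0$, and put $(\bS(\zeta)f)(x)=g_{x,\zeta}(x)$. The matrix $\bS(\zeta)$ is holomorphic on this strip. Moreover $\bS(\kappa)=\bS$, so
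\begin{equation}\label{eq:convert}
\|\bS\|\le e^{\kappa/4}\|\bS(\kappa)\|_\mu .
\end{equation}

\begin{theorem}\label{thm:wide}
Suppose $\kappa<\pi/2$, that is, $\sigma>2R/\sqrt\pi$. Then for every dataset in every dimension,
\begin{equation*}
\|\bS\|\le\frac{200}{(\pi/2-\kappa)^{3/2}} .
\end{equation*}
In particular, Lemma \ref{lem:astute} holds with $C$ depending only on $\kappa$ and $\beta p_r$.
\end{theorem}

\begin{proof}
Let $|\zeta|<\pi/2$, $\Delta=\pi/2-|\zeta|$ and $b=|\zeta|+\Delta/2$. Apply Lemma \ref{lem:fock} with $h(t)=e^{bt}$, $v_a=a$ and $z_x=\zeta x/b$. We may take $m_1=e^b$, $m_0=e^{-b}\cos b$ and $\rho=|\zeta|/b$. Now $\cos b=\sin(\Delta/2)\ge\Delta/\pi$ and $1-\rho^2\ge1-\rho\ge\Delta/\pi$. Thus
\begin{equation}\label{eq:disc}
\|\bS(\zeta)\|_\mu\le e^\pi\Big(\frac{\pi}{\pi/2-|\zeta|}\Big)^{3/2}\qquad(|\zeta|<\pi/2).
\end{equation}
Take $\zeta=\kappa$, and use \eqref{eq:convert} and $e^{9\pi/8}\pi^{3/2}<200$.
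\end{proof}

Inequality \eqref{eq:disc} holds for any choice of the $\mu_a$. It therefore also gives information when $\kappa$ lies outside the disc. For $\kappa\ge\pi/2$ define
\begin{equation}\label{eq:plus}
\theta_+(\kappa)=\frac12\left(1-\frac{\ln\tanh(\kappa/2)}{\ln\tanh(\pi/4)}\right).
\end{equation}
Note that $\theta_+(\pi/2)=0$ and that $\theta_+(\kappa)<1/2$ for every $\kappa$.

\begin{theorem}\label{thm:any}
Let $\kappa\ge\pi/2$ and $\theta>\theta_+(\kappa)$. There is a constant $K_{\kappa,\theta}$ such that for every dataset,
\begin{equation*}
\|\bS\|\le K_{\kappa,\theta}\min(N,n+1)^\theta .
\end{equation*}
\end{theorem}

\begin{proof}
Let $\phi_1,\dots,\phi_q$ be an orthonormal basis of $V$ in $\ell^2(\mu)$, so that $q\le\min(N,n+1)$. Each $g\in V$ satisfies $|g(x)|^2\le\|g\|_\mu^2\sum_i|\phi_i(x)|^2$, and $\sum_x\mu_x\sum_i|\phi_i(x)|^2=q$. Together with \eqref{eq:lm}, this gives
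\begin{equation}\label{eq:strip}
\|\bS(\zeta)\|_\mu\le\frac{e^{2|\re\zeta|}}{\cos(\im\zeta)}\sqrt q\qquad(|\im\zeta|<\pi/2).
\end{equation}

The map $\zeta=2\artanh z$ takes the unit disc onto the strip. Its Taylor coefficients are non-negative, so $|\zeta|\le2\artanh|z|$. Choose
\begin{equation*}
0<r_1<\tanh(\pi/4)\le\tanh(\kappa/2)<r_2<1 .
\end{equation*}
On $|z|=r_1$, inequality \eqref{eq:disc} bounds $\|\bS(\zeta)\|_\mu$ by a constant depending only on $r_1$. On $|z|=r_2$, inequality \eqref{eq:strip} bounds it by $\sqrt q$ times a constant depending only on $r_2$. Apply Hadamard's three circles theorem to $\langle\bS(\zeta)f,f'\rangle_\mu$ for unit vectors $f,f'$. We obtain
\begin{equation*}
\|\bS(\kappa)\|_\mu\le K(r_1,r_2)\,q^{t/2},\qquad t=\frac{\ln\tanh(\kappa/2)-\ln r_1}{\ln r_2-\ln r_1}.
\end{equation*}
As $r_1\to\tanh(\pi/4)$ and $r_2\to1$, the exponent $t/2$ tends to $\theta_+(\kappa)$. Fix $r_1,r_2$ with $t/2\le\theta$ and use \eqref{eq:convert}.
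\end{proof}

\subsection{The Cauchy kernel}
The restriction in Theorem \ref{thm:wide} arises because $e^{\kappa t}$ has positive real part on the closed unit disc only for $\kappa<\pi/2$. A different kernel avoids it.

\begin{theorem}\label{thm:cauchy}
Let $k(x,a)=(1+\|x-a\|^2/\sigma^2)^{-1}$. Then for every $\sigma>0$ and every dataset in every dimension,
\begin{equation*}
\|\bS\|\le4\,(1+R^2/\sigma^2)^{7/2}.
\end{equation*}
\end{theorem}

\begin{proof}
Centre the ball at $0$ and let $\Lambda=1+R^2/\sigma^2$. Define
\begin{equation*}
\mu_x=\frac1{1+\|x\|^2/\sigma^2}\in[\Lambda^{-1},1],\qquad
z_x=\mu_x\Big(\frac{\sqrt2\,x}{\sigma},\ \frac{\|x\|^2}{\sigma^2}\Big)\in\R^{n+1}.
\end{equation*}
Expanding gives $1-z_x\cdot z_a=\mu_x\mu_a(1+\|x-a\|^2/\sigma^2)$. Hence
\begin{equation*}
k(x,a)=\frac{\mu_x\mu_a}{1-z_x\cdot z_a},\qquad\|z_x\|^2=1-\mu_x^2\le\rho^2:=1-\Lambda^{-2}.
\end{equation*}
Apply Lemma \ref{lem:fock} with $h(t)=1/(1-\rho t)$ and $v_a=z_a/\rho$. Here $m_0=1/(1+\rho)$ and $m_1=1/(1-\rho)$, so $m_1/m_0\le4\Lambda^2$ and $\|\bS\|_\mu\le4\Lambda^3$. Removing the weights $\mu$ costs a factor of at most $\sqrt\Lambda$.
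\end{proof}

The proofs of Theorems \ref{thm:wide} and \ref{thm:cauchy} use only that $V$ is a linear space. Both theorems therefore hold with the same constants for polynomial surrogates of any degree, or for surrogates that are linear in any fixed set of features.

\section{Limits on the Astuteness of LIME}

In this section, we construct datasets on which almost all pairs violate a Lipschitz inequality with a large constant. The networks are globally Lipschitz, so the hypothesis of \eqref{eq:source} holds with $L=1$ and $\alpha=0$. By the following lemma, we need only specify labels.

\begin{lemma}\label{lem:net}
Let $\ell\colon D\to[-1,1]$, and suppose every point with $\ell(a)\neq0$ is at distance at least $\Delta$ from all other points of $D$. Then there is a $\mathcal C^\infty$, $1$-Lipschitz radial basis function network $f\colon\R^n\to[-\Delta/4,\Delta/4]$ with $f=(\Delta/4)\ell$ on $D$.
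\end{lemma}

\begin{proof}
Take a smooth $\chi\colon[0,\infty)\to[0,\Delta/4]$ that equals $\Delta/4$ near $0$, vanishes on $[\Delta/2,\infty)$, and has $|\chi'|\le1$. Put $f(z)=\sum_a\ell(a)\chi(\|z-a\|)$. The non-zero terms live on disjoint open balls, each containing exactly one data point.
\end{proof}

Adding $1/2$ to the networks below turns them into class probabilities and does not change $\psi(x)-\psi(y)$.

\subsection{Gaussian kernels below the threshold width}\label{sec:narrow}
For $\kappa>\pi/2$ define
\begin{equation}\label{eq:minus}
\theta_-(\kappa)=\frac1{\ln2}\int_{\pi/(2\kappa)}^1\Big(\frac\pi4-\arctan t\Big)\dd t .
\end{equation}
This is positive and continuous. The integral over $[0,1]$ equals $\frac12\ln2$, so
\begin{equation*}
\theta_-(\kappa)\ge\frac12-\frac{\pi^2}{8\kappa\ln2}.
\end{equation*}

\begin{theorem}\label{thm:narrow}
Let $R=1$, $\kappa>\pi/2$, $0<\theta<\theta_-(\kappa)$ and $\beta>0$. There is $c>0$ with the following property. For infinitely many $N$, there are a dataset of $N$ points in the unit ball of $\R^n$, with $n\le N$ and $\delta\ge c/\ln N$, and a smooth $1$-Lipschitz network $f$ with $|f|\le1/16$, such that
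\begin{equation*}
A_{r,\lambda}(\psi)\le\beta/p_r\qquad\text{for all $r\ge0$ and all }\lambda\le N^\theta .
\end{equation*}
\end{theorem}

The dataset has two kinds of points. A small fraction are \emph{probes}, which make the slopes fitted at $x$ approximate values of the form $\tanh(\kappa\langle x,v\rangle)$. The rest are \emph{queries}, placed so that each one adds up its own slopes with favourable signs. We first construct the signs.

Let $d$ be odd, $Q=\{\pm1\}^d$ and $M=2^d$. Write $uv$ for the coordinatewise product, $\mathbf 1$ for the all-ones vector, and $t(v)=\frac1d\sum_lv_l$. The characters $\chi_I(v)=\prod_{l\in I}v_l$, for $I\subseteq\{1,\dots,d\}$, form an orthogonal basis of $\R^Q$. Define a matrix $\bH$ by
\begin{equation*}
\bH\chi_I=\big(\re i^{|I|}+\im i^{|I|}\big)\chi_I .
\end{equation*}
Its eigenvalues are $\pm1$, so $\bH$ is symmetric and orthogonal. Its entries satisfy
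\begin{equation}\label{eq:flat}
\bH_{u,v}=\frac1M(\re+\im)\prod_{l=1}^d(1+iu_lv_l),\qquad|\bH_{u,v}|\le\sqrt{2/M}.
\end{equation}
They depend only on $uv$, so $\bH$ commutes with each substitution $v\mapsto uv$.

\begin{lemma}\label{lem:tanh}
Let $\kappa'>\pi/2$, $\phi(v)=\tanh(\kappa't(v))$ and $G_d=(\bH\phi)(\mathbf 1)$. Then $G_d\ge M^{\theta_-(\kappa')-o(1)}$ as $d\to\infty$ through odd integers.
\end{lemma}

\begin{proof}
Let $\nu=\pi/(2\kappa')<1$. The formula $\int_0^\infty\frac{\sin as}{\sinh bs}\dd s=\frac\pi{2b}\tanh\frac{\pi a}{2b}$, valid for real $a$ and $b>0$ \cite[3.981.1]{gr}, gives
\begin{equation*}
\phi(v)=\frac d{\kappa'}\int_0^\infty\frac{\sin(s\sum_lv_l)}{\sinh(\nu ds)}\dd s .
\end{equation*}
The numerator is the imaginary part of $\prod_l(\cos s+iv_l\sin s)$. Its coefficient of $\chi_I$ is $\im(i^{|I|})\cos^{d-|I|}s\,\sin^{|I|}s$. Applying $\bH$ and evaluating at $\mathbf 1$, we obtain
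\begin{equation*}
G_d=\frac d{\kappa'}\int_0^\infty\frac{E(s)}{\sinh(\nu ds)}\dd s,
\end{equation*}
where
\begin{equation*}
E(s)=\sum_{j\text{ odd}}\binom dj\cos^{d-j}s\,\sin^js=\frac{(\cos s+\sin s)^d-(\cos s-\sin s)^d}2 .
\end{equation*}

As $d$ is odd, $E\ge0$ on $[0,\pi]$ and $E(s+\pi)=-E(s)$. Since $\sinh$ is increasing, each interval $[2j\pi,2(j+1)\pi]$ makes a non-negative contribution to the integral. We keep only the first. From $\sinh(a+b)\ge e^b\sinh a$ for $a,b\ge0$, we have for large $d$ and all $s>0$,
\begin{equation*}
\frac1{\sinh(\nu ds)}-\frac1{\sinh(\nu d(s+\pi))}\ge\frac{1-e^{-\nu d\pi}}{\sinh(\nu ds)}\ge e^{-\nu ds}.
\end{equation*}
Therefore $G_d\ge(d/\kappa')\int_0^{\pi/4}E(s)e^{-\nu ds}\dd s$.

On any fixed closed subinterval of $(0,\pi/4)$ we have $E(s)\ge\frac14(\cos s+\sin s)^d$ for large $d$. Taking arbitrarily short intervals around $s=\pi/4-\arctan\nu$ gives
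\begin{equation*}
\liminf_{d\to\infty}\frac{\ln G_d}d\ge\frac12\ln\frac2{1+\nu^2}-\nu\Big(\frac\pi4-\arctan\nu\Big).
\end{equation*}
The right side vanishes at $\nu=1$ and has derivative $-(\pi/4-\arctan\nu)$. It therefore equals $\theta_-(\kappa')\ln2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:narrow}]
Fix $\varepsilon\in(0,1/2]$ so small that $\kappa'=\kappa(1-\varepsilon^2)$ satisfies $\kappa'>\pi/2$ and $\theta_-(\kappa')>\theta$. Fix an integer $T\ge5/\beta$, and let $J=\{\pm1,\dots,\pm T\}$. Constants below may depend on $\kappa,\varepsilon,T$, but not on $d$. The kernel is $k(x,a)=e^{-\kappa\|x-a\|^2/2}$.

\emph{Step 1: the dataset.}
Write points of $\R^d\times\R^Q$ as $a=(a',a'')$, and let $e_v$ be the standard basis of $\R^Q$. Put $\bar v=v\sqrt{(1-\varepsilon^2)/d}$, so that $\kappa\langle\bar u,\bar v\rangle=\kappa't(uv)$. For a parameter $\eta\in(0,1/2]$ chosen in Step 3, the dataset consists of
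\begin{align*}
&\text{probes}&&p(v,b,b')=(b\bar v,\ b'\varepsilon e_v),&&\text{with label }\ell=bb',&&v\in Q,\ b,b'\in\{\pm1\},\\
&\text{queries}&&q(v,j)=\big(\bar v,\ \tfrac jT\eta\varepsilon\bH e_v\big),&&\text{with label }\ell=0,&&v\in Q,\ j\in J.
\end{align*}
All points lie in the unit ball, $N=(2T+4)M$, and $n=d+M\le N$. Each probe is at distance at least $\varepsilon/2$ from every other point. The vectors $\bH e_v$ are orthonormal, so distinct queries are at distance at least $\eta\varepsilon/T$. Thus $\delta\ge\eta\varepsilon/T$.

Lemma \ref{lem:net} provides a network with $f=(\varepsilon/8)\ell$ on $D$. By linearity, we may fit the labels $\ell$ and restore the factor $\varepsilon/8$ at the end.

\emph{Step 2: the fit with simplified weights.}
Fix a query $x=q(u,j)$. Let $g^0$ be the affine least squares fit to $\ell$ with weights $w^0(a)=k((\bar u,0),a)$. The reflection $(a',a'')\mapsto(a',-a'')$ preserves $D$ and $w^0$ and negates $\ell$. By uniqueness of the fitted values, it also negates $g^0$ on $D$. Hence $g^0(a)=\langle\gamma,a''\rangle/\varepsilon$ on $D$ for some $\gamma\in\R^Q$. Explicitly,
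\begin{equation*}
g^0(p(v,b,b'))=b'\gamma_v,\qquad g^0(q(v,j'))=\tfrac{j'}T\eta\,(\bH\gamma)_v .
\end{equation*}
After division by the common factor $e^{-\kappa(2-\varepsilon^2)/2}$, the weights of these two points are
\begin{equation*}
e^{b\kappa't(uv)}\qquad\text{and}\qquad e^{\kappa't(uv)}\,e^{\kappa\varepsilon^2(1-(j'\eta/T)^2)/2}.
\end{equation*}
Summing over $b,b',j'$, dividing by $4$ and dropping a constant, we find that $\gamma$ minimises
\begin{equation}\label{eq:loss}
\sum_{v\in Q}\Big[\cosh(\kappa't(uv))\,\gamma_v^2-2\sinh(\kappa't(uv))\,\gamma_v+s\,e^{\kappa't(uv)}(\bH\gamma)_v^2\Big],
\end{equation}
where
\begin{equation*}
s=s(\eta)=\frac{\eta^2}4\sum_{j'\in J}\Big(\frac{j'}T\Big)^2e^{\kappa\varepsilon^2(1-(j'\eta/T)^2)/2}.
\end{equation*}
The function $s(\eta)$ is continuous and independent of $d$, and $0<s(\eta)\le Te^\kappa\eta^2$.

The substitution $v\mapsto uv$ reduces \eqref{eq:loss} to the case $u=\mathbf 1$. Let $\mathbf C$ and $\mathbf W$ be diagonal with entries $\cosh(\kappa't(v))$ and $e^{\kappa't(v)}$, and let $\phi$ be as in Lemma \ref{lem:tanh}. The normal equation is then $(\mathbf C+s\bH\mathbf W\bH)\gamma=\mathbf C\phi$. Put $\mathbf B=\mathbf C^{-1}\bH\mathbf W\bH$, so that $\|\mathbf B\|\le e^\kappa$. We conclude that
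\begin{equation}\label{eq:ideal}
g^0(x)=\frac jT\,\eta\,F(s),\qquad F(s)=\big(\bH(I+s\mathbf B)^{-1}\phi\big)(\mathbf 1).
\end{equation}
The function $F$ does not depend on $u$ or $j$, and $F(0)=G_d$.

\emph{Step 3: the choice of $\eta$.}
The queries take part in the fit and could cancel the large value $F(0)$. We find a value of $\eta$, not too small, for which they do not. Let $C_1=3\kappa e^{4\kappa}$. Fix $\eta_0\in(0,1/2]$, independent of $d$, such that
\begin{equation}\label{eq:eta}
s_0:=s(\eta_0)\le\tfrac12e^{-\kappa},\qquad C_1\eta_0^2\sqrt T\le\frac1{8T}.
\end{equation}
Let $F_d$ be the Taylor polynomial of $F$ of degree $d$. For $s\in[0,s_0]$ we have $\|s\mathbf B\|\le1/2$. Since $\|\phi\|\le\sqrt M$, the Neumann series gives $|F(s)-F_d(s)|\le2^{-d}\sqrt M\le1$.

Let $|F_d|$ attain its maximum $G^*$ over $[0,s_0]$ at $s^*$. Then $G^*\ge G_d$. Markov's inequality for polynomials of degree at most $d$ \cite{be} gives $|F_d'|\le2d^2G^*/s_0$ on this interval. At $s_1=\max(s^*,s_0/(4d^2))$ we therefore have $|F_d(s_1)|\ge G^*/2$.

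By continuity, choose $\eta\in(0,\eta_0]$ with $s(\eta)=s_1$. Since $Te^\kappa\eta^2\ge s_0/(4d^2)$, there is a constant $c_1>0$ with $\eta\ge c_1/d$. This gives $\delta\ge c/\ln N$. By Lemma \ref{lem:tanh} it also gives
\begin{equation}\label{eq:Z}
Z:=\eta\,|F(s_1)|\ge\frac{c_1}d\Big(\frac{G_d}2-1\Big)\ge N^{\theta_-(\kappa')-o(1)}.
\end{equation}

\emph{Step 4: the true weights.}
Up to a factor independent of $a$, the weights of LIME at $x=q(u,j)$ are
\begin{equation*}
w(a)=w^0(a)e^{\xi(a)},\qquad\xi(a)=\kappa\langle x'',a''\rangle .
\end{equation*}
We have $e^{-2\kappa}\le w^0\le1$, $w(a)\ge k(x,a)\ge e^{-2\kappa}$, and $|w-w^0|\le e^\kappa|\xi|$. Let $g$ be the fit to $\ell$ with weights $w$. The normal equations for $g$ and $g^0$, tested against the affine function $g-g^0$, give
\begin{equation*}
\sum_{D}w\,(g-g^0)^2=\sum_{D}w\,(\ell-g^0)(g-g^0)=\sum_{D}(w-w^0)(\ell-g^0)(g-g^0).
\end{equation*}
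By the Cauchy--Schwarz inequality in $\R^D$,
\begin{equation*}
\|g-g^0\|\le e^{3\kappa}\,\|\xi\,(\ell-g^0)\| .
\end{equation*}

We split the last norm into three groups of points.
\begin{enumerate}
\item On the probes, $|\xi|\le\kappa\sqrt{2/M}$ by \eqref{eq:flat}. Comparing $g^0$ with the zero function gives $\|\ell-g^0\|\le e^\kappa\|\ell\|=2e^\kappa\sqrt M$.
\item On the queries $q(v,j')$ with $v\ne u$, we have $\xi=0$ because $\bH$ is orthogonal.
\item On the $2T$ queries $q(u,j')$, we have $|\xi|\le\kappa\eta^2$ and $|\ell-g^0|\le Z$.
\end{enumerate}
It follows that
\begin{equation}\label{eq:err}
|g(x)-g^0(x)|\le C_1\big(1+\eta^2\sqrt T\,Z\big)\le\frac Z{4T}
\end{equation}
for large $d$, by \eqref{eq:eta} and \eqref{eq:Z}.

\emph{Step 5: counting pairs.}
Let $x=q(u,j)$ and $y=q(u',j')$ with $j\neq j'$. By \eqref{eq:ideal} and \eqref{eq:err}, their local predictions for the labels $\ell$ differ by at least $Z/T-2Z/(4T)=Z/(2T)$. Restoring the factor $\varepsilon/8$ and using $\|x-y\|\le2$, we get
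\begin{equation*}
\frac{|\psi(x)-\psi(y)|}{\|x-y\|}\ge\frac{\varepsilon Z}{32T}>N^\theta
\end{equation*}
for large $d$. A random pair fails to have this form with probability at most
\begin{equation*}
2\cdot\frac4{2T+4}+\frac1{2T}\le\frac5T\le\beta .
\end{equation*}
Conditioning on $\|x-y\|\le r$ multiplies this bound by at most $1/p_r$.
\end{proof}

We can now state the threshold in terms of the optimal exponent. Call $\theta\ge0$ \emph{admissible} for $\kappa$ if for every $\beta>0$ there is $C_\beta$ such that
\begin{equation*}
A_{r,\,L+C_\beta N^\theta/\delta}(\psi)\ge A_{r,L}(f)-\beta
\end{equation*}
for all datasets and widths with $2R^2/\sigma^2=\kappa$, all $f$ and $L$, and all $r$ with $p_r\ge1/2$. Let $\theta(\kappa)$ be the infimum of the admissible exponents.

\begin{corollary}
We have $\theta(\kappa)=0$ if and only if $\kappa\le\pi/2$. For $\kappa>\pi/2$,
\begin{equation*}
0<\theta_-(\kappa)\le\theta(\kappa)\le\theta_+(\kappa)<\tfrac12,
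\end{equation*}
and $\theta(\kappa)\to1/2$ as $\kappa\to\infty$.
\end{corollary}

\begin{proof}
The upper bounds follow from Lemma \ref{lem:astute} and Theorems \ref{thm:wide} and \ref{thm:any}. Suppose some $\theta<\theta_-(\kappa)$ were admissible. Take $\beta=1/4$, $r=2$, $L=1$, and the examples of Theorem \ref{thm:narrow} for an exponent strictly between $\theta$ and $\theta_-(\kappa)$. Admissibility gives astuteness at least $3/4$ at some $\lambda=O(N^\theta\ln N)$. For large $N$, the theorem gives astuteness at most $1/4$ at the same $\lambda$, a contradiction.
\end{proof}

\subsection{Truncated neighbourhoods}\label{sec:cut}
The bound \eqref{eq:source} also covers neighbourhoods $S_x$ smaller than $D$. Truncation destroys the analyticity used in Section 4, and the order $\sqrt N$ is then attained.

\begin{theorem}\label{thm:cut}
Let $\sigma,\beta>0$ and $S_x=\{a\in D:\|x-a\|^2\le5/4\}$. There is $c>0$ with the following property. For infinitely many $N$, there are a dataset of $N$ points in a ball of radius $4$, with $\delta=1/4$, and a smooth $1$-Lipschitz network $f$ with $|f|\le1/16$, such that
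\begin{equation*}
A_{r,\lambda}(\psi)\le\beta/p_r\qquad\text{for all $r\ge0$ and all }\lambda\le c\sqrt N .
\end{equation*}
\end{theorem}

\begin{proof}
Fix an integer $T\ge9/\beta$ and let $M$ be large. Choose $TM$ queries in $\{\pm1/\sqrt M\}^M$ with pairwise inner products at most $1/4$. A random choice works, since by Hoeffding's inequality each pair fails with probability at most $e^{-M/32}$. A \emph{block} consists of these queries with label $0$, the points $\pm e_l/4$ with label $0$, and the points $\pm e_l/2$ with label $1$, for $1\le l\le M$.

Consider a query $x$. After changing signs of coordinates, we may assume $x=\mathbf 1/\sqrt M$. The other queries are at squared distance at least $3/2$, and $\|x-te_l\|^2=1+t^2-2t/\sqrt M$. For large $M$, the set $S_x$ therefore consists of $x$ and the points $te_l$ with $t\in\{-\frac14,\frac14,\frac12\}$. The fit is unique and invariant under permutations of the coordinates, so it has the form $g_x(z)=\gamma_0+\gamma_1\sum_lz_l$. Its loss, divided by $M$, is
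\begin{equation*}
\sum_{t\in\{-1/4,\,1/4,\,1/2\}}e^{-(1+t^2-2t/\sqrt M)/\sigma^2}\big(1_{\{t=1/2\}}-\gamma_0-\gamma_1t\big)^2+\Big(\gamma_1+\frac{\gamma_0}{\sqrt M}\Big)^2 .
\end{equation*}

As $M\to\infty$, this tends to a strictly convex quadratic with weights $w_t=e^{-(1+t^2)/\sigma^2}$, and the minimisers converge. In the limit, the best intercept for $\gamma_1=0$ is some $\bar\gamma_0\in(0,1)$. The derivative in $\gamma_1$ at that point is $-w_{1/2}(1-\bar\gamma_0)<0$, because the terms $t=\pm\frac14$ cancel. The limiting slope $\gamma_1^*$ is therefore positive. Every query in the block has the same local prediction
\begin{equation*}
Z=(\gamma_1^*+o(1))\sqrt M .
\end{equation*}

Now take $T$ blocks in $\R^M\times\R^T$. Translate block $j$ by $3$ times the $j$-th basis vector of $\R^T$, and multiply its labels by $j/T$. No neighbourhood meets two blocks. All points have norm at most $\sqrt{10}$, we have $\delta=1/4$, and $N=T(T+4)M$. Lemma \ref{lem:net} gives a network equal to $1/16$ of the labels. A query in block $j$ then has $\psi=jZ/(16T)$.

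Two queries from different blocks are at distance at most $8$, so their difference quotient is at least $Z/(128T)$. This exceeds $c\sqrt N$ for a suitable $c>0$. A random pair fails to have this form with probability at most $8/(T+4)+1/T\le\beta$. Conditioning on $\|x-y\|\le r$ completes the proof.
\end{proof}

The same computation shows why Lemma \ref{lem:astute} must discard some pairs, even when $S_x=D$ and $\kappa<\pi/2$. Take the points $\pm e_l\in\R^M$ with labels $\pm1$, and the single query $x=\mathbf 1/\sqrt M$ with label $0$. Then $\delta\ge1$ for $M\ge4$. The limiting loss at $x$ is $2w(\gamma_0^2+(1-\gamma_1)^2)+\gamma_1^2$, with $w=e^{-2/\sigma^2}$. Its minimiser has slope $2w/(2w+1)$, so $\psi(x)$ has order $\sqrt N$. By Theorem \ref{thm:wide}, some other point has $\psi(y)=O(1)$. Astuteness exactly $1$ thus requires $\lambda$ of order $\sqrt N$.

\section{Conclusions and Future Work}

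We have determined when the dependence on dataset size in the astuteness guarantee of \cite{simpson} can be removed. With truncated neighbourhoods, $\sqrt N$ is the true order. With the full Gaussian kernel, the dependence disappears for $\sigma>2R/\sqrt\pi$ and is polynomial in the worst case for $\sigma<2R/\sqrt\pi$. By Theorem \ref{thm:any}, this growth occurs only in high dimension. The Cauchy kernel avoids it at every width.

Three questions remain open. First, we have not found the exact value of $\theta(\kappa)$ for $\kappa>\pi/2$. At $\kappa=\pi$, for example, our bounds place it between $0.10$ and $0.40$. Second, at the critical width we prove $\|\bS\|\le N^{o(1)}$ but do not decide whether $\|\bS\|$ is bounded. Third, our results concern the unpenalised fit, and it would be useful to know how a ridge or sparsity penalty moves the threshold.

\end{document}
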